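# Square-Root Complexity of the Unpreconditioned Three-Term Conjugate Gradient Eigensolver from Starts within Sixty Degrees or below the Second Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conjugate gradient methods for the smallest eigenvalue of a symmetric matrix, with exact line search and without preconditioning or restarts. The main one is the locally optimal three-term method (single-vector LOBPCG). Its published convergence factors have the form $1-O(1/\kappa)$, where $\kappa$ is the spectral spread $L$ divided by the spectral gap. We prove two accelerated estimates. If the starting vector makes an angle of less than $60^\circ$ with the lowest eigenspace, the eigenvalue error after $k$ steps is $O(L/k^2)$, and it also decreases with factor $1-c/\sqrt\kappa$. The constants depend only on that angle, and no Krylov method has better worst-case orders. If instead the initial Rayleigh quotient $\rho_0$ is below the second distinct eigenvalue $\lambda_2$, the factor is $1-1/\sqrt{32\omega\kappa}$, where $\omega=(\lambda_2-\lambda_1)/(\lambda_2-\rho_0)$. With weaker dependence on the start, both results hold for the Fletcher–Reeves method on the sphere and for a safeguarded Liu–Storey method. For the nonnegative Liu–Storey method, the square-root factor holds asymptotically from the same starts.

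**Keywords.** Conjugate gradient methods, Rayleigh quotient, LOBPCG, Liu–Storey method, Iteration complexity.

**MSC.** 65F15; 65K05; 90C26; 15A18.

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric and not a multiple of the identity, and consider the problem

$$\min_{x\ne0}\ \rho(x):=\frac{x^TAx}{x^Tx}. \tag{1}$$

Let $\lambda_1<\lambda_2$ be the two smallest distinct eigenvalues of $A$, and let $\lambda_{\max}$ be the largest. Put

$$\gamma:=\lambda_2-\lambda_1,\qquad L:=\lambda_{\max}-\lambda_1,\qquad \kappa:=L/\gamma .$$

For a unit vector $x_k$ we write $\rho_k:=\rho(x_k)$ and $E_k:=\rho_k-\lambda_1$. The residual $g_k:=Ax_k-\rho_kx_k$ is half the gradient of $\rho$. A conjugate gradient (CG) method on the unit sphere [3] generates

$$x_{k+1}:=\cos\theta_k\,x_k+\sin\theta_k\,\frac{d_k}{\|d_k\|}, \tag{2}$$

where $\theta_k$ minimizes $\rho$ on this great circle. The directions are

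$$d_k:=\begin{cases}-g_k,&k=0,\\ -g_k+\beta_k\bar d_{k-1},&k\ge1,\end{cases}\qquad \bar d_k:=\cos\theta_k\,d_k-\sin\theta_k\,\|d_k\|x_k . \tag{3}$$

Here $\bar d_k$ is $d_k$ carried along the circle to $x_{k+1}$. The parameters of Fletcher–Reeves (FR) [4] and Liu–Storey (LS) [9] are

$$\beta_k^{FR}:=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{LS}:=-\frac{g_k^T(g_k-g_{k-1})}{g_{k-1}^Td_{k-1}} . \tag{4}$$

**Remark 1.** The exact line search makes $g_{k+1}$ orthogonal to $\operatorname{span}\{x_k,d_k\}$. This has three consequences.

(i) The identity $g_k^Td_k=-\|g_k\|^2$ holds for every $\beta_k$.

(ii) Along the circle, $\rho$ is a sinusoid of period $\pi$ with negative initial slope. So we may take $\theta_k\in(0,\pi/2)$, and $\rho$ decreases on the arc from $x_k$ to $x_{k+1}$.

(iii) The Dai–Yuan and conjugate descent parameters equal $\beta_k^{FR}$. The Polak–Ribière–Polyak and Hestenes–Stiefel parameters equal $\beta^{LS}_k$.

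The locally optimal three-term method (`LOCG`) chooses its parameters by a Rayleigh–Ritz step:

$$x_{k+1}\in\arg\min\{\rho(x):\ x\in\operatorname{span}\{x_k,g_k,x_{k-1}\},\ \|x\|=1\},\qquad x_{-1}:=0. \tag{5}$$

This is Knyazev's LOBPCG [8] with one vector and no preconditioner.

CG methods have been applied to (1) since Bradbury and Fletcher [1]; see [3, 19]. Rahpeymaii and Rostami [14] cite this application as a motivation for their two three-term LS methods, both of which reduce to LS under exact line search. Their analysis concerns $\liminf\|g_k\|=0$. For (1), a statement of this type neither identifies the limiting eigenvalue nor separates CG from steepest descent. What matters is whether CG needs about $\sqrt\kappa$ steps per digit, like the Lanczos method [15], or about $\kappa$ steps, like steepest descent. The Lanczos method must store or regenerate its basis to return an eigenvector, whereas CG keeps only a few vectors.

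For general smooth strongly convex functions, the classical CG methods need not improve on steepest descent [2, 10]. For (5) and its preconditioned form, Knyazev [8] conjectured the square-root rate from numerical evidence, and Neymeyr [11] asked for sharp estimates. The closest published results known to us are those of Ovtchinnikov [12] and of Shen and Liang [18]. They are asymptotic estimates for $\rho_0<\lambda_2$ that improve the constant of steepest descent, but their factors remain $1-O(1/\kappa)$. Square-root rates have been proved for other eigensolvers, built on Nesterov's acceleration [16, 17]. Those results allow preconditioning and are local.

We prove the square-root order for (5) itself, on regions that do not shrink as $\kappa$ or $n$ grows.

- If $x_0$ makes an angle of less than $60^\circ$ with the eigenspace of $\lambda_1$, then $E_k\le CL/k^2$ and $E_k\le CE_0(1-c/\sqrt\kappa)^k$. The constants depend only on the angle, and nothing is assumed about $\rho_0$ (Theorem 1).
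- If $\rho_0<\lambda_2$, then $E_k\le\varepsilon E_0$ after $O(\sqrt{\omega\kappa}\,\log(2\omega/\varepsilon))$ steps, where $\omega=\gamma/(\lambda_2-\rho_0)$ (Theorem 2).

With weaker dependence on the start, both theorems cover FR and a safeguarded LS method. Under either hypothesis, Theorem 3 gives an asymptotic square-root rate for $\beta_k=\max\{\beta_k^{LS},0\}$.

Section 2 derives exact scalar recurrences for the methods, and Section 3 proves the estimates. Section 4 contains two worst-case examples. Section 5 states what remains open.

**Remark 2.** Let $v$ be the normalized projection of $x_0$ onto the eigenspace of $\lambda_1$. This projection is nonzero under both hypotheses above. All iterates lie in the Krylov space $\mathcal K$ of $x_0$, on which $\lambda_1$ is simple with eigenvector $v$. Hence:

(a) Every unit $x\in\mathcal K$ satisfies $\rho(x)-\lambda_1\ge\gamma\,(1-(v^Tx)^2)$.

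(b) The maximum of $\rho$ on any plane in $\mathcal K$ is at least $\lambda_2$.

## 2 Motivation and Properties

Define

$$\delta_k:=\rho_k-\rho_{k+1},\quad w_k:=\frac{d_k}{\|g_k\|^2},\quad \bar w_k:=\frac{\bar d_k}{\|g_k\|^2},\quad S_k:=\|w_k\|^2,\quad \sigma_k:=\frac{\beta_k}{\beta_k^{FR}} . \tag{6}$$

As in the classical analysis of FR (see [5]), relation (3) becomes

$$w_k=-\frac{g_k}{\|g_k\|^2}+\sigma_k\bar w_{k-1},\qquad S_k=\frac1{\|g_k\|^2}+\sigma_k^2S_{k-1}, \tag{7}$$

where the last terms are absent for $k=0$.

Our guide is linear CG. There, with $E_k$ the squared energy norm of the error, the error formula of Hestenes and Stiefel [7] can be written as

$$\|x_0-x_*\|^2=\sum_k(E_k^2-E_{k+1}^2)S_k .$$

Since $S_k$ accumulates the numbers $\|g_j\|^{-2}$, this formula forces fast convergence. Testing a weighted sum of gradients against the solution is also the idea behind Nemirovski's subspace methods [10].

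For problem (1) the residuals are not mutually orthogonal, and the formula fails. We shall show that it survives as an inequality within $60^\circ$ of $v$. We first need identities that replace orthogonality. Put

$$J_k:=\frac{g_{k+1}^Tg_k}{\delta_k\cos\theta_k},\qquad X_k:=\frac{\|g_k\|^2}{\delta_{k-1}},\qquad \chi_k:=1+\delta_{k-1}(\delta_{k-1}+\delta_k)S_{k-1}.$$

**Lemma 1.** For any choice of the parameters $\beta_k$, we have $\tan\theta_k=\delta_k\sqrt{S_k}$ and

$$\frac{x_{k+1}}{\cos\theta_k}=x_k+\delta_kw_k,\qquad \frac{x_k}{\cos\theta_k}=x_{k+1}-\delta_k\bar w_k, \tag{8}$$

$$\bar w_k^T(A-\rho_kI)\bar w_k=\frac1{\delta_k},\qquad g_{k+1}^TA\bar w_k=X_{k+1}-J_k, \tag{9}$$

$$\delta_kS_k(\lambda_2-\rho_k)\le1. \tag{10}$$

*Proof.* Since $g_k^Tw_k=-1$, relation (2) gives $g_k^Tx_{k+1}=-\sin\theta_k/\sqrt{S_k}$. On the other hand,

$$g_k^Tx_{k+1}=x_k^Tg_{k+1}-\delta_kx_k^Tx_{k+1}=-\delta_k\cos\theta_k .$$

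This proves the formula for $\tan\theta_k$, and (8) follows from (2) and (3).

Applying $A-\rho_kI$ to the second relation in (8) gives

$$\frac{g_k}{\cos\theta_k}=g_{k+1}-\delta_kx_{k+1}-\delta_k(A-\rho_kI)\bar w_k .$$

Take inner products with $\bar w_k$ and with $g_{k+1}$, and use $g_k^T\bar w_k=-\cos\theta_k$. This proves (9).

The vector $\bar w_k$ is orthogonal to the minimizer $x_{k+1}$ in the search plane, so it maximizes $\rho$ on that plane. By (9) and Remark 2(b), $\rho_k+1/(\delta_kS_k)=\rho(\bar w_k)\ge\lambda_2$, which is (10). □

**Lemma 2.** We have $J_0=0$ and $\|g_0\|^2/\delta_0=\rho(g_0)-\rho_1$. For $k\ge1$,

$$\frac{\|g_k\|^2}{\delta_k}=\rho(g_k)-\rho_{k+1}+J_k+\sigma_k(J_{k-1}-X_k), \tag{11}$$

$$J_k=\sigma_k\big(J_{k-1}+(\sigma_k\chi_k-1)X_k\big). \tag{12}$$

Up to the signs of its iterates, `LOCG` has the form (2)–(3), with $J_k=0$ and $\sigma_k=1/\chi_k$.

*Proof.* Applying $A-\rho_{k+1}I$ to the first relation in (8) gives

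$$\frac{g_{k+1}}{\delta_k\cos\theta_k}=\frac{g_k}{\delta_k}+x_k+(A-\rho_{k+1}I)w_k .$$

The inner product with $g_k$, together with (7) and (9), yields (11). It also gives the case $k=0$, since $g_1\perp d_0=-g_0$.

By (9), $\bar w_{k-1}^T(A-\rho_{k+1}I)\bar w_{k-1}=\chi_k/\delta_{k-1}$. The inner product with $\bar w_{k-1}$ therefore gives

$$\frac{g_{k+1}^T\bar w_{k-1}}{\delta_k\cos\theta_k}=\frac{J_{k-1}+(\sigma_k\chi_k-1)X_k}{\|g_k\|^2}. \tag{13}$$

From $g_{k+1}^Tw_k=0$ we get $g_{k+1}^Tg_k=\sigma_k\|g_k\|^2g_{k+1}^T\bar w_{k-1}$, and (12) follows.

For `LOCG`, the first step is (2) with $d_0=-g_0$. For $k\ge1$, the minimum of $\rho$ on $\operatorname{span}\{x_k,x_{k-1}\}=\operatorname{span}\{x_k,\bar w_{k-1}\}$ is $\rho_k>\rho_{k+1}$. Hence $x_{k+1}$ has a nonzero component along $g_k$, and it has the form (2)–(3). The Rayleigh–Ritz condition makes $g_{k+1}$ orthogonal to $g_k$ and $\bar w_{k-1}$. So every $J_k$ vanishes, and (13) gives $\sigma_k\chi_k=1$. □

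For `LOCG`, the relation $\sigma_k=1/\chi_k$ is equivalent to formula (2) of [18].

We call a method of the form (2)–(3) **admissible** if its iterates satisfy

$$1/\chi_k\le\sigma_k\le1,\qquad k\ge1. \tag{14}$$

`LOCG` and FR lie at the two ends of this interval. Since $\chi_k\ge1+\tan^2\theta_{k-1}$, the safeguarded LS parameter

$$\beta_k^{SLS}:=\min\big\{\beta_k^{FR},\ \max\{\beta_k^{LS},\ \beta_k^{FR}\cos^2\theta_{k-1}\}\big\}$$

is also admissible. We also consider the usual truncation $\beta_k^{LS+}:=\max\{\beta_k^{LS},0\}$ (see [5]), which we treat separately. None of these rules uses an estimate of an eigenvalue.

**Algorithm 1. Locally optimal three-term method (`LOCG`)**

Input: A unit vector $x_0$.

1. Set $k=0$ and $x_{-1}=0$.
2. If $g_k=0$, stop.
3. Compute $x_{k+1}$ by (5), with $x_{k+1}^Tx_k>0$.
4. Set $k\leftarrow k+1$ and go to step 2.

**Algorithm 2. CG methods on the sphere (`FR`, `SLS`, `LS+`)**

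Input: A unit vector $x_0$ and one of the rules $\beta^{FR}$, $\beta^{SLS}$, $\beta^{LS+}$.

1. Set $k=0$.
2. If $g_k=0$, stop.
3. Compute $d_k$ by (3) and $x_{k+1}$ by (2).
4. Set $k\leftarrow k+1$ and go to step 2.

## 3 Convergence Analysis

Write

$$c_k:=v^Tx_k,\qquad q_k:=v^Tw_k,\qquad Y_k:=E_kS_k,$$

$$\Lambda:=\prod_{k\ge1}\chi_k,\qquad \Theta:=1+\sup_k\delta_kY_k .$$

Each theorem uses one of the following two assumptions.

**Assumption 3.1** The start satisfies $c_0>1/2$. In this case we put $\mu:=\dfrac{2(1-c_0)}{2c_0-1}$.

**Assumption 3.2** The start satisfies $\rho_0<\lambda_2$. In this case we put $\omega:=\dfrac{\gamma}{\lambda_2-\rho_0}$.

Sums and products run over the steps actually performed. We shall see that $c_k>0$ under either assumption whenever $0\le\sigma_k\le1$. So if such a method stops, it stops at $v$, and we then set all later errors to zero.

The first lemma shows that every step gives a sufficient decrease.

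**Lemma 3.** Suppose that $0\le\sigma_k\le1$ for all $k$, and that $\hat L:=\Theta\Lambda^2L$ is finite. Then $X_k\le\hat L$, $J_k\le\hat L$ and

$$\|g_k\|^2\le\hat L\,\delta_k . \tag{15}$$

For `LOCG`, (15) holds with $L$ in place of $\hat L$.

*Proof.* Apply the Cauchy–Schwarz inequality for the semidefinite matrix $A-\lambda_1I$ to the orthogonal vectors $g_k$ and $\bar w_{k-1}$. By (9),

$$(X_k-J_{k-1})^2\le L\|g_k\|^2\Big(\frac1{\delta_{k-1}}+Y_{k-1}\Big)\le\Theta L\,X_k .$$

Hence $X_k\le M_{k-1}$, where $M_k:=\Theta L+2J_k^+$ and $J_k^+:=\max\{J_k,0\}$. By (12), $J_k^+\le J_{k-1}^++(\chi_k-1)X_k$. Therefore

$$M_k\le(2\chi_k-1)M_{k-1}\le\chi_k^2M_{k-1}.$$

Since $M_0=\Theta L$, we obtain $M_k\le\hat L$.

Now (11) gives $\|g_k\|^2/\delta_k\le L+J_k^++J_{k-1}^+\le\hat L$, and the case $k=0$ is in Lemma 2. For `LOCG` the terms $J_k$ vanish. □

The next lemma compares the length of $w_k$ with its component along $v$.

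**Lemma 4.** Suppose that $0\le\sigma_j\le1$ for all $j$. Let $m_0\ge m_1\ge\dots\ge m_k\ge1$ satisfy $m_jc_j\ge1$ for $j\le k$. Then

$$Y_k-m_kq_k\le\sum_{j<k}\Big[(m_j-m_{j+1})|q_j|+(m_{j+1}-1)\delta_jS_j\Big], \tag{16}$$

and

$$Y_k\le m_0\max_{j\le k}\sqrt{Y_j/\gamma}+\sum_{j<k}(m_{j+1}-1)\delta_jS_j . \tag{17}$$

*Proof.* Put $Z_j:=Y_j-m_jq_j$. Since $v^Tg_j=-E_jc_j$, relation (7) gives

$$Z_j=\frac{E_j(1-m_jc_j)}{\|g_j\|^2}+\sigma_j^2E_jS_{j-1}-\sigma_jm_jv^T\bar w_{j-1}.$$

The first term is nonpositive, and in particular $Z_0\le0$. By Lemma 1,

$$\|w_j-\bar w_j\|=2\sqrt{S_j}\sin(\theta_j/2)\le\sqrt{S_j}\tan\theta_j=\delta_jS_j .$$

Using this bound, $\sigma_j^2\le\sigma_j$ and $E_j=E_{j-1}-\delta_{j-1}$, we obtain

$$Z_j\le\sigma_j\Big[Z_{j-1}+(m_{j-1}-m_j)q_{j-1}+(m_j-1)\delta_{j-1}S_{j-1}\Big].$$

The right side of (16) is nonnegative, so (16) follows by induction.

Since $w_j\perp x_j$, Remark 2(a) gives $q_j^2\le S_j(1-c_j^2)\le Y_j/\gamma$. Inserting this in (16) proves (17). □

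We can now prove the substitute for the Hestenes–Stiefel formula.

**Lemma 5.** Suppose that Assumption 3.1 holds and that $0\le\sigma_k\le1$ for all $k$. Then, for every $N$,

$$c_N\ \ge\ c_0+\Big(c_0-\frac12\Big)\sum_{k<N}(E_k^2-E_{k+1}^2)S_k . \tag{18}$$

Consequently,

$$\sum_k(E_k^2-E_{k+1}^2)S_k\le\mu,\qquad \Lambda\le e^\mu,\qquad\Theta\le e^\mu,\qquad Y_k\le\frac{(1+2\mu)^2}{\gamma}. \tag{19}$$

*Proof.* We prove (18) by induction on $N$. The induction hypothesis gives $c_j\ge c_0$ for $j<N$. So (16) applies with $m_j=1/c_0$, and for $k<N$ it reads

$$q_k\ge c_0Y_k-(1-c_0)\sum_{j<k}\delta_jS_j .$$

By (8) and $1/\cos\theta_k-1\le\frac12\tan^2\theta_k$,

$$c_{k+1}-c_k=\delta_kq_k-c_{k+1}\Big(\frac1{\cos\theta_k}-1\Big)\ge\delta_kq_k-\frac12\delta_k^2S_k .$$

Sum over $k<N$ and exchange the order in the double sum. Since $\sum_{j<k<N}\delta_k\le E_{j+1}$, we find

$$c_N-c_0\ge\sum_{k<N}\delta_kS_k\Big[c_0E_k-(1-c_0)E_{k+1}-\frac{\delta_k}2\Big].$$

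The bracket equals $(c_0-\frac12)(E_k+E_{k+1})$. This proves (18).

The first bound in (19) follows from $c_N\le1$. It implies $\sum_k\delta_kY_k\le\mu$. Since $\chi_{k+1}-1\le\delta_kY_k$, the bounds on $\Lambda$ and $\Theta$ follow.

For the last bound, define $m_k>0$ by $m_k^{-2}:=\max\{c_0^2,\,1-E_k/\gamma\}$. This sequence is nonincreasing and starts at $m_0=1/c_0<2$. By (18) and Remark 2(a), $m_kc_k\ge1$. Moreover,

$$m_k-1=(1-m_k^{-2})\frac{m_k^2}{m_k+1}\le\frac{4E_k}{3\gamma},\qquad \sum_jE_{j+1}\delta_jS_j\le\frac\mu2 .$$

Fix $N$ and let $y:=\gamma\max_{k\le N}Y_k$. Then (17) gives $y\le m_0\sqrt y+2\mu/3$, and hence $y\le m_0^2+4\mu/3$. Since $m_0\le1+\mu/2$, we conclude that $y\le(1+2\mu)^2$. □

Below the second eigenvalue the initial angle may be close to $90^\circ$. In that case the decrease of $\rho_k$ itself controls $c_k$.

**Lemma 6.** Suppose that Assumption 3.2 holds and that $0\le\sigma_k\le1$ for all $k$. Then $c_k>0$ and

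$$\Lambda\le\omega^2,\qquad\Theta\le\omega,\qquad Y_k\le\frac{16\,\omega}{\gamma}. \tag{20}$$

*Proof.* Let $\Gamma_k:=\lambda_2-\rho_k=\gamma-E_k$. By (10), $\chi_k\le\Gamma_{k+1}/\Gamma_{k-1}$ and $1+\delta_kY_k\le\gamma/\Gamma_k$. The product telescopes, so $\Lambda\le\gamma^2/(\Gamma_0\Gamma_1)\le\omega^2$. Also $\Theta\le\omega$.

Put $s_k:=\sqrt{\Gamma_k/\gamma}\in(0,1]$. By Remarks 1(ii) and 2(a), $v^Tx$ does not vanish on the arcs joining the iterates, and $c_k\ge s_k$. So Lemma 4 applies with $m_k=1/s_k$ and $m_0=\sqrt\omega$.

We have $(m_{j+1}-1)\delta_jS_j=a_jY_j$, where

$$a_j:=\frac{1-s_{j+1}}{s_{j+1}}\cdot\frac{s_{j+1}^2-s_j^2}{1-s_j^2}\le\frac{2(s_{j+1}-s_j)}{1+s_j}.$$

Thus $1+a_j\le(1+s_{j+1})^2/(1+s_j)^2$, and $\prod_j(1+a_j)\le4$.

Fix $N$ and let $y:=\gamma\max_{k\le N}Y_k$. By (17),

$$\gamma Y_k\le\sqrt{\omega y}+\sum_{j<k}a_j\gamma Y_j,\qquad k\le N.$$

Induction on $k$ gives $\gamma Y_k\le\sqrt{\omega y}\,\prod_{j<k}(1+a_j)\le4\sqrt{\omega y}$. Hence $y\le16\omega$. □

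The last lemma turns a bound on $Y_k$ into a square-root rate. It uses the following consequence of the Cauchy–Schwarz inequality:

$$a,b\in[0,1],\quad \sqrt{(1-a)(1-b)}\ge\tau\ \Longrightarrow\ ab\le(1-\tau)^2 . \tag{21}$$

**Lemma 7.** Suppose that an admissible method satisfies $\Lambda<\infty$, $Y_k\le\bar Y$ and $\|g_k\|^2\le\hat L\delta_k$ for all $k$, with some constants $\bar Y$ and $\hat L$. Then

$$E_k\le\sqrt2\,\Lambda\,E_0\Big(1-\frac1{\sqrt{2\hat L\bar Y}}\Big)^k .$$

*Proof.* We may assume that $k\ge1$ and $E_k>0$. Put

$$\Lambda_j:=\prod_{1\le i\le j}\chi_i,\qquad V_{-1}:=\frac{\bar Y}{E_0},\qquad V_j:=V_{-1}+\Lambda_j^2S_j .$$

By (7) and (14),

$$V_j-V_{j-1}\ge\frac{\Lambda_j^2}{\|g_j\|^2}\ge\frac{\Lambda_j^2}{\hat L\delta_j}. \tag{22}$$

Also $V_j\le2\Lambda_j^2\bar Y/E_j$. Therefore

$$\Big(1-\frac{V_{j-1}}{V_j}\Big)\Big(1-\frac{E_{j+1}}{E_j}\Big)\ge\frac1{2\hat L\bar Y}=:\tau^2 .$$

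Apply (21) and multiply over $0\le j<k$. This gives

$$\frac{V_{-1}}{V_{k-1}}\cdot\frac{E_k}{E_0}\le(1-\tau)^{2k}.$$

Since $V_{k-1}\le2\Lambda^2\bar Y/E_k$, the left side is at least $E_k^2/(2\Lambda^2E_0^2)$. □

**Theorem 1.** Suppose that Assumption 3.1 holds. Let $K:=1$ for `LOCG`, and let $K:=e^{3\mu}$ for any other admissible method. Then $c_k\ge c_0$ and, for all $k\ge1$,

$$E_k\le\sqrt2\,e^\mu E_0\Big(1-\frac1{(1+2\mu)\sqrt{2K\kappa}}\Big)^k, \tag{23}$$

$$E_k\le K\mu e^{2\mu}\,\frac{L}{k^2}. \tag{24}$$

*Proof.* Lemma 5 gives $c_k\ge c_0$. By Lemmas 3 and 5, inequality (15) holds with $\hat L=KL$. Lemma 7 and (19) then give (23). In particular, $E_k\to0$.

Summing (22) gives $S_i\ge(\Lambda^2\hat L)^{-1}\sum_{j\le i}1/\delta_j$. Insert this in the first bound of (19) and exchange the sums:

$$\mu\Lambda^2\hat L\ \ge\ \sum_j\frac1{\delta_j}\sum_{i\ge j}(E_i^2-E_{i+1}^2)=\sum_j\frac{E_j^2}{\delta_j}.$$

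If $E_k>0$, the Cauchy–Schwarz inequality yields

$$\sum_{j<k}\frac{E_j^2}{\delta_j}\ge\sum_{j<k}\Big(\frac1{E_{j+1}}-\frac1{E_j}\Big)^{-1}\ge\frac{k^2}{1/E_k-1/E_0}\ge k^2E_k .$$

Together with $\Lambda\le e^\mu$, this proves (24). □

For example, an initial angle of at most $30^\circ$ gives $\mu<0.37$. Then `LOCG` satisfies $E_k\le L/k^2$ and $E_k\le2.1\,E_0(1-0.4/\sqrt\kappa)^k$.

**Theorem 2.** Suppose that Assumption 3.2 holds. Let $K:=1$ for `LOCG`, and let $K:=\omega^5$ for any other admissible method. Then, for all $k\ge0$,

$$E_k\le\sqrt2\,\omega^2E_0\Big(1-\frac1{\sqrt{32K\omega\kappa}}\Big)^k .$$

*Proof.* By Lemmas 3 and 6, inequality (15) holds with $\hat L=KL$. Now apply Lemma 7 with (20). □

We finally treat the truncated LS method.

**Theorem 3.** Let $\{x_k\}$ be generated by `LS+`. Suppose that Assumption 3.1 holds and put $B:=1+2\mu$, or suppose that Assumption 3.2 holds and put $B:=4\sqrt\omega$. Then

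$$\limsup_{k\to\infty}E_k^{1/k}\le1-\frac1{B\sqrt\kappa}.$$

*Proof.* For this method, $\sigma_k=\max\{0,\,1-J_{k-1}\cos\theta_{k-1}/X_k\}$. Whether or not $\sigma_k=0$, relation (12) becomes

$$J_k=\sigma_k(1-\cos\theta_{k-1})J_{k-1}+\sigma_k^2(\chi_k-1)X_k . \tag{25}$$

Since $J_0=0$, induction gives $J_k\ge0$ and $0\le\sigma_k\le1$. Hence Lemma 5 or Lemma 6 applies, and so does Lemma 3. In particular, $Y_k\le\bar Y:=B^2/\gamma$, and the sequences $J_k$ and $X_k$ are bounded.

We may assume that the method does not stop. By (15) and (7),

$$\hat L\delta_k\ge\|g_k\|^2\ge1/S_k\ge E_k/\bar Y,$$

so $E_k\to0$. Both $\tan^2\theta_k$ and $\chi_{k+1}-1$ are at most $E_k\bar Y$. Thus (25) gives $J_k\to0$, and (11) gives $\|g_k\|^2\le(L+o(1))\delta_k$.

Next, $\sigma_k^2\ge1-2(1-\sigma_k)$ and $(1-\sigma_k)\|g_k\|^2\le J_{k-1}\delta_{k-1}$. Since $\delta_{k-1}S_{k-1}\le\bar Y$, relation (7) yields

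$$S_k-S_{k-1}\ge\frac{1-2J_{k-1}\bar Y}{\|g_k\|^2}.$$

Fix $L'>L$. For all large $k$ we then have $S_k-S_{k-1}\ge1/(L'\delta_k)$, and hence

$$\Big(1-\frac{S_{k-1}}{S_k}\Big)\Big(1-\frac{E_{k+1}}{E_k}\Big)\ge\frac1{L'\bar Y}.$$

Apply (21), multiply over these indices, and use $S_{k-1}\le\bar Y/E_k$. We obtain $E_k\le C\big(1-1/\sqrt{L'\bar Y}\big)^k$ with $C$ independent of $k$. Letting $L'\downarrow L$ completes the proof. □

## 4 Worst-Case Examples

We report no numerical experiments. Instead, two exact examples show how far the estimates can be improved. The first adapts the classical extremal construction for linear CG [6].

**Example 1.** Fix $k\ge2$, $0<\gamma<L$ and $c_0\in(1/2,1)$. Let $\nu_0,\dots,\nu_k$ be the extreme points of the Chebyshev polynomial of degree $k$ on $[\gamma,L]$, and let $\ell_0,\dots,\ell_k$ be their Lagrange polynomials. Interpolating the Chebyshev polynomial shows that

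$$T:=\sum_i|\ell_i(0)|\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^k .$$

Take $A=\operatorname{diag}(0,\nu_0,\dots,\nu_k)$ and $x_0=(c_0,z_0,\dots,z_k)^T$, where $z_i^2=a|\ell_i(0)|/\nu_i$ and $a$ normalizes $x_0$. Then $E_0=aT\ge\gamma(1-c_0^2)$.

Let $x=p(A)x_0\neq0$ with $\deg p\le k$. If $p(0)=0$, then $\rho(x)\ge\gamma$. Otherwise scale $p$ so that $1=p(0)=\sum_i\ell_i(0)p(\nu_i)$. The Cauchy–Schwarz inequality gives $x^TAx\ge a/T=E_0/T^2$. Since $x^Tx\le1+x^TAx/\gamma$, in both cases

$$\rho(x)\ge\frac12\min\Big\{\gamma,\ E_0\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}\Big\}.$$

For $\kappa=k^2$ this is at least $(1-c_0^2)L/(162k^2)$. Hence no Krylov method improves the order $\sqrt\kappa$ in (23) or the order $L/k^2$ in (24), uniformly in the dimension.

The second example shows that, for the admissible class, some dependence on the start is necessary. It is an instance of the jamming of FR observed by Powell [13].

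**Example 2.** Let $A=\operatorname{diag}(0,1,3)$, so that $\kappa=3$. Let $x_0$ be proportional to $(2\sqrt2\,\epsilon,\,1,\,\epsilon)^T$. As $\epsilon\to0$,

$$1/\omega=1-\rho_0=6\epsilon^2+O(\epsilon^4),\qquad\|g_0\|^2=12\epsilon^2+O(\epsilon^4),\qquad\rho(g_0)=1+O(\epsilon^2).$$

Lemma 2 gives $\|g_0\|^2=\delta_0(\delta_0+O(\epsilon^2))$. So, for small $\epsilon$, the numbers $\Gamma_k=1-\rho_k$ satisfy $\|g_0\|/2\le\Gamma_1\le2\|g_0\|$.

For FR we have $S_k\ge\|g_0\|^{-2}$, and (10) gives $\delta_k\le\|g_0\|^2/\Gamma_k$. Thus $\Gamma_{k+1}^2\le\Gamma_k^2+6\|g_0\|^2$ for $k\ge1$, and hence $\Gamma_k^2\le6k\|g_0\|^2$. For small $\epsilon$, FR therefore needs at least $\omega/50$ steps to reach $E_k\le1/2$.

## 5 Conclusions

Without preconditioning, restarts or spectral estimates, the locally optimal three-term method has the worst-case orders of the Lanczos method from every start at an angle of less than $60^\circ$ from the lowest eigenspace. The constants depend only on that angle. It also has a square-root rate from every start below the second eigenvalue, with constants depending on $\omega$. FR and a safeguarded LS method share these properties with weaker constants, and `LS+` has the square-root rate asymptotically.

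The results assume one vector, exact line search and exact arithmetic. They give the order of the rate conjectured in [8], but not its constant, and they do not cover general preconditioners or the untruncated LS parameter. We have not shown that the angle $60^\circ$, or the factor $\sqrt\omega$ for `LOCG`, is sharp.
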